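# The cost of not randomizing in the Neyman-Pearson lemma for $G$-expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what is lost if the randomizing term is dropped from the Neyman-Pearson lemma for sublinear expectations. We test the drift of a $G$-Brownian motion with volatility interval $[\underline\sigma,\overline\sigma]$, $0<\underline\sigma<\overline\sigma$, observed at $n$ equally spaced times. Compared with the Gaussian test for known volatility $\overline\sigma$, the best randomized tests lose a number of observations of exact order $\log n$. The best non-randomized tests lose $(2+o(1))(\overline\sigma/\underline\sigma)^2(\log n)^2$ observations. The proof rests on a sharp estimate for the $G$-capacity: an event depending on $k$ increments can have a prescribed probability in $(0,1)$, under all volatilities at once, with an error of $\exp\{-(\underline\sigma/\overline\sigma+o(1))\sqrt{k/8}\}$ and no better.

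## 1 Introduction

The most powerful test between two probability measures compares their likelihood ratio with a threshold, and tosses a coin when the two are equal. The coin is usually regarded as a technicality. For finitely many atomless measures it can be removed without changing any error probability [7].

Huber and Strassen [9] extended the Neyman-Pearson lemma to capacities, and Cvitanić and Karatzas [4] to dominated families. Recent duality results without domination are in [11]. Sun and Ji [18] treat two sublinear expectations and show, under continuity conditions, that an optimal test has the form
$$I_{\{\kappa H_Q>G_P\}}+B\,I_{\{\kappa H_Q=G_P\}},\qquad 0\le B\le1,$$
where $G_P,H_Q$ are the densities of a representative pair. Their theorem does not say whether the coin $B$ is needed. In their example for Peng's $G$-expectation [16], the whole path is observed and the optimal test is an indicator. Leung, Song and Yang [12] give conditions under which randomization is unnecessary for dominated hypotheses. We know of no result that measures its value for $G$-expectations.

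With finitely many observations, Peng and Zhou [17] showed that adaptively chosen variances inflate the size of the usual test of a mean. Li, Yang and Yao [13] restore the level by raising the critical value. This lowers the limiting local power, so their test loses a fixed fraction of the sample. For bounded data, Martinez-Taboada and Ramdas [14] construct betting tests that match Gaussian efficiency to first order.

We measure the loss in observations, as Hodges and Lehmann [8] do. For a sampled $G$-Brownian motion, randomized tests lose an amount of order $\log n$, and non-randomized tests lose asymptotically
$$2\,(\overline\sigma/\underline\sigma)^2(\log n)^2 .$$
Thus the coin cannot be dropped, although the data are continuous. The constant does not depend on the level or on the local alternative. It stays above $2$ as $\underline\sigma\uparrow\overline\sigma$, whereas the loss is zero when $\underline\sigma=\overline\sigma$.

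The reason is that the volatility can move between observation times. This forces the conditional rejection probability of a good test to be almost affine in each new observation, with a small slope. It therefore needs a long time to reach $0$ or $1$, and the observations used for this are wasted. Low volatility slows it down, while one step of high volatility exposes any departure from linearity. This is why both ends of the interval enter the constant.

Three ingredients come from elsewhere. Lemma 3.1 recovers a volatility from prescribed marginals, as in Dupire's formula [6]. The bet in Section 4.1 is a discrete version of the goal-reaching strategy of Kulldorff [10] and Browne [3]; compare also [14, 15]. Rounding by a martingale that stakes a fraction of its distance to the boundary comes from randomness extraction for Santha-Vazirani sources [1, 2]. For finite sources the best bias is constant, polynomially small or exponentially small [1]. The rate in Theorem 3.5 is none of these.

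Section 2 states the problem. Section 3 studies tests whose size hardly depends on the volatility, and finds the least ambiguous events. Section 4 constructs the tests and proves the main result, Theorem 4.5.

## 2 Problem formulation

After dividing by $\overline\sigma$, the volatility interval is $[a,1]$ with $a=\underline\sigma/\overline\sigma\in(0,1)$. Let $W$ be a Brownian motion with augmented filtration $(\mathcal F_t)$. For $\nu\in\mathbb R$, let $\mathcal P_n(\nu)$ be the set of laws on $\mathbb R^n$ of
$$Y_j=\nu+\int_{j-1}^j\sigma_t\,dW_t,\qquad j=1,\dots,n,$$
where $\sigma$ is progressively measurable with values in $[a,1]$. These laws represent the $G$-expectation of the increments [5].

Fix $\alpha\in(0,1)$ and $\theta>0$, and put $\mu=\theta/\sqrt n$. By scaling, we are testing drift $0$ against drift $\theta$ on $[0,1]$ from observations at the times $j/n$. Set
$$\rho_1(X)=\sup_{P\in\mathcal P_n(0)}E_PX,\qquad \bar\rho_2(X)=\inf_{Q\in\mathcal P_n(\mu)}E_QX .$$
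A test is a Borel function $X:\mathbb R^n\to[0,1]$. It is *non-randomized* if it is an indicator.

**Problem 2.1.** Find the supremum $\beta_n$ of $\bar\rho_2(X)$ over tests with $\rho_1(X)\le\alpha$, and the supremum $\beta_n^\circ$ over non-randomized tests with $\rho_1(X)\le\alpha$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $t$ observations and $\sigma\equiv1$, the optimal power is
$$\pi(t)=\Phi\big(\Phi^{-1}(\alpha)+\mu\sqrt t\big).$$
Hence $\beta_n^\circ\le\beta_n\le\pi(n)$.

**Definition 2.2.** The deficiencies $d_n$ and $d_n^\circ$ are given by $\beta_n=\pi(n-d_n)$ and $\beta_n^\circ=\pi(n-d_n^\circ)$.

We shall see that both are defined for large $n$. With $\varphi_*=\varphi(\Phi^{-1}(\alpha)+\theta)$, we have
$$\pi'(t)\sim\frac{\theta\varphi_*}{2n}\qquad\text{for } t\sim n. \tag{2.1}$$

Conditionally on $\mathcal F_{j-1}$, the noise $M=Y_j-\nu$ satisfies, for some $\delta\in[0,1-a^2]$,
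$$EM=0,\quad EM^2=1-\delta,\quad P(|M|>x)\le2e^{-x^2/2},\quad |EM^3|\le3\sqrt\delta. \tag{2.2}$$
For the last bound, Itô's formula gives $EM^3=-3E\int_{j-1}^jM_t(1-\sigma_t^2)\,dt$ with $M_t=\int_{j-1}^t\sigma\,dW$. Now apply the Cauchy-Schwarz inequality.

We write $\ell=\log n$, $m(v)=\min(v,1-v)$ and $[x]_w=\max(-w,\min(x,w))$. The $N(0,s^2)$ density is $\gamma_s$. Constants $C$ may depend on $a,\alpha,\theta$ and on fixed auxiliary parameters. All estimates are uniform in the test and in the volatility process.

The following example shows that any loss is caused by sampling.

**Example 2.3.** Suppose that the whole path $Z_t=\nu t+\int_0^t\sigma\,dW$, $t\le n$, is observed, and let $\xi$ be an independent standard normal variable. The process $\exp\{iu(Z_t-\nu t)+u^2\langle Z\rangle_t/2\}$ is a bounded martingale. Hence $Z_n+(n-\langle Z\rangle_n)^{1/2}\xi$ has law $N(\nu n,n)$ for every $\sigma$. Rejecting when this variable is large gives size $\alpha$ and power exactly $\pi(n)$.

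## 3 Properties of tests and events

### 3.1 Tests whose size is stable

Let $1\le k\le n$ and $N=n-k$. Let $\mathcal G\subset\mathcal P_n(0)$ consist of the laws under which the $Y_j$ are independent, centered and normal, with variance $1$ for $j\le N$ and variances in $[a^2,1]$ for $j>N$. Let $P^0\in\mathcal G$ be the law whose last $k$ variances equal $a^2$, and write $E^0$ for its expectation. For a test $X$, put
$$\Gamma=\rho_1(X)-\inf_{P\in\mathcal G}E_PX .$$
Let $V_j(y_1,\dots,y_j)$ be obtained from $X$ by integrating out the other coordinates under $P^0$. Fix $b\in(a,1)$. For $j>N$ define
$$e_j(y_1,\dots,y_{j-1})=\min_{c_0,c_1}\int|V_j(y_1,\dots,y_{j-1},y)-c_0-c_1y|\,\gamma_b(y)\,dy\le1 .$$

**Lemma 3.1.** For $N<j\le n$ we have $E^0e_j\le C\Gamma$.

**Proof.** By the Hahn-Banach theorem, $e_j$ is the supremum of $\int V_j(\cdot,y)\psi(y)\,dy$ over all $\psi$ with
$$|\psi|\le\gamma_b,\qquad \int\psi\,dy=\int y\psi\,dy=0 .$$
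A fixed countable family of smooth, compactly supported $\psi$ suffices. Indeed, one can truncate and mollify $\psi/\gamma_b$, restore the two moments with two fixed bump functions, and multiply by a number slightly below $1$.

For such a $\psi$, put
$$\Psi(y)=\int_{-\infty}^y(y-x)\psi(x)\,dx=\int_y^\infty(x-y)\psi(x)\,dx .$$
Then $\Psi$ has compact support, $\Psi''=\psi$ and $|\Psi|\le\gamma_b$.

Fix $b_1\in(b,1)$ and a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,b^2/b_1^2]$ and has $\chi(1)=1$. For $\varrho>0$ define
$$p_t=\gamma_{b_1\sqrt t}+\varrho\chi(t)\psi,\qquad 
\sigma^2(t,\cdot)=\frac{b_1^2\gamma_{b_1\sqrt t}+2\varrho\chi'(t)\Psi}{p_t}.$$
For $t\ge b^2/b_1^2$ we have $\gamma_b\le\gamma_{b_1\sqrt t}/b$. So there is a $\varrho>0$, independent of $\psi$, for which $p_t>0$ and $a\le\sigma\le1$.

The function $\sigma$ is smooth and equals $b_1$ outside a compact set, and $\partial_tp=\frac12\partial_y^2(\sigma^2p)$. By uniqueness for this forward equation, the strong solution of $dZ=\sigma(t,Z)\,dW$, $Z_0=0$, has density $\gamma_{b_1}+\varrho\psi$ at time $1$.

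Now change $P^0$ at step $j$ only. Use this volatility there, with $\psi$ chosen measurably from $(Y_1,\dots,Y_{j-1})$ so that it nearly attains $e_j$. The resulting law belongs to $\mathcal P_n(0)$. Therefore $\rho_1(X)\ge E_PX+\varrho E^0e_j$, where $P\in\mathcal G$ is $P^0$ with the $j$th variance replaced by $b_1^2$. ∎

**Lemma 3.2.** Let $j>N$ and $w\ge1$. For every $(y_1,\dots,y_{j-1})$ there is a number $H$ such that
$$|H|\le\frac{m(V_{j-1})}{w},\qquad \int|V_j(\cdot,y)-V_{j-1}-Hy|\,\gamma_b(y)\,dy\le\frac{Ce_j}{\gamma_b(w+1)} .$$

**Proof.** Let $c_0,c_1$ attain $e_j$, and put $e'=e_j/\gamma_b(w+1)$. Since $V_{j-1}=\int V_j\gamma_a$ and $\gamma_a\le C\gamma_b$, we have $|c_0-V_{j-1}|\le Ce_j$.

Averaging over $[w,w+1]$ and over $[-w-1,-w]$ gives $c_0\pm c_1(w+\frac12)\in[-e',1+e']$. Hence $|c_1|w\le m(V_{j-1})+Ce'$. Take $H=[c_1]_{m(V_{j-1})/w}$. ∎

**Proposition 3.3.** Let $c>a/\sqrt8$. For all large $k$, all $n\ge k$ and every non-randomized test,
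$$E^0m(V_N)\le e^{c\sqrt k}\,\Gamma .$$

**Proof.** Choose $\omega,\eta>0$ with
$$\frac{a^2}2\Big(\frac14+\omega^2\Big)\frac{1+\eta}{(1-\eta)^2}<c^2 .$$
For $0<v\le\frac12$ and $x=\log\frac1{2v}$, consider
$$f(v)=\sqrt v\,\big(\omega\cos\omega x+\tfrac12\sin\omega x\big).$$
Differentiation gives
$$f'=v^{-1/2}\big(\tfrac14+\omega^2\big)\sin\omega x,\qquad v^2f''=-\big(\tfrac14+\omega^2\big)f .$$
At $x=0$ we have $f>0=f'$. At the first zero of $f$ in $x$, which lies in $(0,\pi/\omega)$, we have $f'>0$. So $vf'(v)=f(v)>0$ at some intermediate point $v_0$.

Replace $f$ on $(-\infty,v_0]$ by its tangent at $v_0$, which passes through the origin. Extend it by $f(1-v)=f(v)$. The new $f$ is concave, Lipschitz and $C^1$ on $\mathbb R$. It is comparable to $m$ on $[0,1]$, and $-f''\le(\frac14+\omega^2)f/m^2$ almost everywhere on $(0,1)$.

Let $\xi$ be standard normal, $v\in(0,1)$ and $|H|\le m(v)/w$. For $|t|\le\eta m(v)$, concavity gives $f(v+t)\le(1+\eta)f(v)$ and $m(v+t)\ge(1-\eta)m(v)$. This bounds the second order Taylor remainder of $f(v+Ha\xi)$ on $\{|\xi|\le\eta w\}$. On the complement the remainder is at most $Cf(v)|\xi|$ in absolute value, and contributes $o(w^{-2})f(v)$ to the expectation. Thus, for $w$ above some $w_*\ge 1+2c$,
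$$Ef(v+Ha\xi)\ge(1-c^2/w^2)f(v).$$
This is trivial for $v\in\{0,1\}$.

Put $D_i=E^0f(V_{n-i})$. Then $D_0=0$, because $X$ is an indicator. Lemmas 3.1 and 3.2 give
$$(1-c^2/w^2)D_i\le D_{i-1}+C\Gamma e^{(w+1)^2/2b^2},\qquad 1\le i\le k,\quad w\ge w_* .$$
At step $i$ use $w_i^2=2c\sqrt{i+k_1}$, where the constant $k_1$ ensures $w_i\ge w_*$. Then
$$\prod_{r=i}^k(1-c^2/w_r^2)^{-1}\le (2k)^Ce^{(w_k^2-w_i^2)/2}.$$
The function $(w+1)^2/2b^2-w^2/2$ is increasing, so iteration yields
$$D_k\le (2k)^C\,\Gamma\, e^{(w_k+1)^2/2b^2}=\Gamma\, e^{(c/b^2+o(1))\sqrt k}.$$
Since $c>a/\sqrt8$ and $b\in(a,1)$ were arbitrary, the assertion follows. ∎

### 3.2 The least ambiguous events

Define
$$f_0(v)=\sqrt{m(v)}\,\Big(2+\log\frac1{2m(v)}\Big),\qquad f_0(0)=f_0(1)=0 .$$
This function is concave and satisfies $f_0\ge m$. It is $C^2$ on $(0,1)$, with $f_0''=-f_0/4m^2$.

**Proposition 3.4.** Let $0<c<a/\sqrt8$. For all large $k$ there are jointly Borel sets $A_u\subset\mathbb R^k$, $u\in[0,1]$, with $A_0=\emptyset$ and
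$$P(A_u)\le u+e^{-c\sqrt k}f_0(u)\qquad\text{for }P\in\mathcal P_k(0),$$
$$P(A_u)\ge u-e^{-c\sqrt k}f_0(u)\qquad\text{for }P\in\mathcal P_k(\nu),\ 0\le\nu\le1/k .$$
The same bounds hold conditionally when $A_u$ is applied to $k$ consecutive observations and $u$ depends on earlier ones.

**Proof.** Put $w_j^2=2c\sqrt{k-j+k_1}$, with a large constant $k_1$. Define
$$U_0=u,\qquad U_j=U_{j-1}+m(U_{j-1})\frac{[Y_j]_{w_j}}{w_j},\qquad A_u=\{U_k>\tfrac12\}.$$
The process $U$ stays in $[0,1]$.

Choose $\eta>0$ with $c^2<(1-3\eta)a^2/8$. For $|t|\le\eta m(v)$ we have $-f_0''(v+t)\ge(1-3\eta)f_0(v)/4m(v)^2$. Together with concavity, this gives for $|x|\le1$
$$f_0(v+m(v)x)\le f_0(v)+m(v)f_0'(v)x-\frac{1-3\eta}8f_0(v)\,x^2I_{\{|x|\le\eta\}} .$$
Also $m|f_0'|\le f_0$.

Take $x=[Y_j]_w/w$ with $w=w_j$. For large $k$ we have $\nu\le w^{-2}$. By (2.2), conditionally on the past and as $w\to\infty$,
$$|Ex|\le(\nu+2e^{-w^2/2})/w=o(w^{-2}),\qquad w^2E[x^2;|x|\le\eta]\ge a^2-o(1).$$
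If $k_1$ is large, it follows that $Ef_0(U_j)\le e^{-c^2/w_j^2}Ef_0(U_{j-1})$. Since $(w_{j-1}^2-w_j^2)/2\le c^2/w_j^2$, we obtain
$$Em(U_j)\le Ef_0(U_j)\le e^{(w_j^2-w_0^2)/2}f_0(u). \tag{3.1}$$

By (2.2), the conditional mean of $[Y_j]_{w_j}$ is at least $-2e^{-w_j^2/2}$ when $\nu\ge0$. It is at most $2e^{-w_j^2/2}$ when $\nu=0$. By (3.1), each step therefore moves $EU_j$ in the unwanted direction by at most $Ce^{-w_0^2/2}f_0(u)$.

Finally, $E|I_{A_u}-U_k|=Em(U_k)\le Ce^{-w_0^2/2}f_0(u)$. The total error is at most $Cke^{-c\sqrt k}f_0(u)$. Running the argument with a slightly larger $c$ removes the factor $Ck$. Only the conditional bounds (2.2) were used, which proves the last assertion. ∎

**Theorem 3.5.** For every $v\in(0,1)$, as $k\to\infty$,
$$\inf_{A}\ \sup_{P\in\mathcal P_k(0)}|P(A)-v|=\exp\Big\{-\Big(\frac{\underline\sigma}{\overline\sigma}+o(1)\Big)\sqrt{\frac k8}\Big\},$$
where $A$ ranges over the Borel subsets of $\mathbb R^k$.

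**Proof.** The upper bound is Proposition 3.4 with $\nu=0$. For the lower bound, let $\varepsilon=\sup_P|P(A)-v|$, and apply Proposition 3.3 with $n=k$ and $X=I_A$. Here $\Gamma\le2\varepsilon$ and $m(V_0)\ge m(v)-\varepsilon$. Hence $m(v)\le\varepsilon(1+2e^{c\sqrt k})$ for every $c>a/\sqrt8$ and all large $k$. ∎

## 4 The optimal power

### 4.1 A randomized test

Let $n/2\le N\le n$. We build a test from $Y_1,\dots,Y_N$, indexed by the number $i$ of observations still unused. Fix $T\ge1$ such that $\sqrt r\ge20(1+\log r)$ for all $r\ge T$. Start from $v_N=\alpha-1/n$, write $z_i=\Phi^{-1}(v_i)$, and set
$$v_{i-1}=v_i+\Big[\frac{\varphi(z_i)}{\sqrt i}\,Y_{N-i+1}\Big]_{m(v_i)/2}.$$
Stop at the first index $i=\tau$ with $i=\lceil T\ell\rceil$ or $|z_i|>\log(i/\ell)$. The test is $v_\tau$.

The Mills ratio bound $m(v_i)\ge\varphi(z_i)/(1+|z_i|)$ shows that, for $i>\tau$, clipping acts only when $|Y_{N-i+1}|\ge10\sqrt\ell$. By (2.2), it changes the first four conditional moments of the observation by $O(n^{-10})$, under either hypothesis. In particular, for large $n$,
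$$\rho_1(v_\tau)\le\alpha. \tag{4.1}$$

For the rest of this subsection, fix a law in $\mathcal P_n(\mu)$ and let $n$ be large. Let $E_i$ denote expectation given $\mathcal F_{N-i}$, and let $\delta_i$ be the number in (2.2) for $Y_{N-i+1}$. Put
$$\zeta_i=z_i+\mu\sqrt i,\qquad g(x)=1/\cosh x .$$

**Lemma 4.1.** Let $i>\tau$, and write $\zeta=\zeta_i$, $\delta=\delta_i$, $s=\mu\sqrt i$. Then
$$E_i\Phi(\zeta_{i-1})\ge\Phi(\zeta)+\frac\mu4\,\delta\, i^{-1/2}\varphi(\zeta)-C\mu\, i^{-3/2}g(\zeta). \tag{4.2}$$
For $u=\varphi$ and for $u=g$, with all functions on the right evaluated at $\zeta$,
$$E_iu(\zeta_{i-1})=u+\frac1{2i}\Big\{(1-\delta)(u''+\zeta u')+\delta su'+O(i^{-1/3}g)\Big\}. \tag{4.3}$$

**Proof.** Write $v=v_i$, $z=z_i$ and $v_{i-1}=v+\varphi(z)h$. Then $|h|\le m(v)/2\varphi(z)\le1$. By (2.2),
$$E_ih=\frac si+O(n^{-10}),\qquad E_ih^2=\frac{1-\delta}i+O(i^{-2}),$$
$$|E_ih^3|\le3\sqrt\delta\,i^{-3/2}+O(i^{-2}),\qquad E_ih^4=O(i^{-2}).$$

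Let $z(h)=\Phi^{-1}(v+\varphi(z)h)$. Since $\varphi\circ\Phi^{-1}$ is concave and nonnegative, $z'(h)=\varphi(z)/\varphi(z(h))\le2$ on the range of $h$. Moreover $z''(h)=z(h)z'(h)^2$, so $z''=O(1+|z|)$ and $z'''=O(1+z^2)$.

Put $s_1=\mu\sqrt{i-1}=s-s/2i+O(si^{-2})$ and $F(h)=\Phi(z(h)+s_1)$. Then $\Phi(\zeta_{i-1})=F(h)$ and $F'(h)=\varphi(z)e^{-s_1z(h)-s_1^2/2}$. Using $s\le\theta$ and $|z|\le\log i$, we find
$$F(0)=\Phi(\zeta)-\frac s{2i}\varphi(\zeta)+O(si^{-2}g),$$
$$F'(0)=\varphi(\zeta)+O(si^{-1}g),\qquad F''(0)=-s\varphi(\zeta)+O(si^{-1}g),$$
$$|F'''(0)|\le Cs(1+|\zeta|)\varphi(\zeta),\qquad |F''''(h)|\le Csg(\zeta).$$
Taylor's formula now gives
$$E_iF(h)\ge\Phi(\zeta)+\frac si\varphi(\zeta)\Big\{\frac\delta2-C(1+|\zeta|)\sqrt{\delta/i}\Big\}-Csi^{-2}g(\zeta).$$
The braces are at least $\delta/4-C(1+\zeta^2)/i$, which proves (4.2).

For $\Delta=\zeta_{i-1}-\zeta$ we have $|\Delta|\le2|h|+s/i\le3$ and
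$$\Delta=h+\frac z2h^2-\frac s{2i}+O\big((1+z^2)|h|^3+i^{-2}\big).$$
Hence $E_i|\Delta|^3=O(i^{-3/2})$ and
$$2iE_i\Delta=(1-\delta)\zeta+\delta s+O(i^{-1/3}),\qquad iE_i\Delta^2=1-\delta+O(i^{-1/3}).$$
The first three derivatives of $u$ are $O(g(\zeta))$ on $[\zeta-3,\zeta+3]$, so (4.3) follows. ∎

By (4.2), low volatility improves the power. The total improvement is at least $\mu S/4$, where
$$S=E\sum_{i>\tau}\delta_i\,i^{-1/2}\varphi(\zeta_i).$$
The next lemma lets this gain pay for the errors. Fix $R\ge T$, and put
$$K=\lceil R\ell\rceil,\qquad r_i=\max(1,i/K),\qquad p_i=r_i^{-3/4}+r_i^{-1/2}/\ell .$$

**Lemma 4.2.** There is a constant $C$, independent of $R$, such that for all large $n$
$$E\Big[p_\tau g(\zeta_\tau)+\sum_{i>\tau}\frac{p_i}i\,g(\zeta_i)\Big]\le C\Big(\sqrt{\frac Kn}+\frac S{\sqrt K}\Big).$$

**Proof.** We have $\varphi''+\zeta\varphi'=-\varphi$. There is also a constant $C_0$ such that
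$$(1-\delta)(g''+\zeta g')+\delta sg'\le(1+\theta-a^2\zeta\tanh\zeta)\,g\le-6g+C_0\varphi .$$
Put $\Lambda=2C_0/a^2$ and
$$q_i=\Lambda r_i^{-1/2}\big(2-r_i^{-1/4}+\ell^{-1}\log r_i\big),\qquad J_i=p_ig(\zeta_i)+q_i\varphi(\zeta_i).$$
Then $0<q_i\le3\Lambda r_i^{-1/2}$. As $n\to\infty$, we have $(p_i+q_i)i^{-1/3}=o(p_i)$ uniformly in $i\ge T\ell$. We estimate $E_iJ_{i-1}$ by (4.3).

For $\tau<i\le K$, the weights are constant, with $1\le p_i\le2$ and $q_i=\Lambda$. Also $s\le\mu\sqrt K=o(1)$. Hence
$$i(E_iJ_{i-1}-J_i)\le-3p_ig+C_0\varphi-\tfrac12\Lambda a^2\varphi+o(p_ig)\le-p_ig .$$

For $i>\max(\tau,K)$, differentiating the weights gives
$$i(p_{i-1}-p_i)\le p_i,\qquad i(q_{i-1}-q_i)\le\frac{q_i}2-\frac{\Lambda p_i}4+O(q_i/i).$$
Therefore
$$i(E_iJ_{i-1}-J_i)\le-2p_ig+\Big(\frac{C_0}2-\frac\Lambda4\Big)p_i\varphi+\frac{q_i}2\delta_i(1+s|\zeta_i|)\varphi+o(p_ig).$$
The second term is nonpositive. Moreover $(1+s|\zeta_i|)/i\le1/K+\mu(\theta+\ell)/\sqrt K\le2/K$ for large $n$.

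In both ranges we thus have
$$E_iJ_{i-1}-J_i\le-\frac{p_i}ig(\zeta_i)+\frac{3\Lambda}{\sqrt K}\,\delta_i\,i^{-1/2}\varphi(\zeta_i).$$
Sum over $i>\tau$, and use $J_N\le C\sqrt{K/n}$. ∎

**Proposition 4.3.** For all large $n$,
$$\bar\rho_2\big(v_\tau-2n^{-1/2}f_0(v_\tau)\big)\ge\pi(N)-C\ell/n .$$

**Proof.** Since $m(v_\tau)\le e^{-z_\tau^2/2}$ and $\mu\sqrt\tau\le\theta$,
$$\Phi(\zeta_\tau)-v_\tau+2n^{-1/2}f_0(v_\tau)\le C\mu\sqrt\tau\,e^{-4|z_\tau|}\le C\mu\sqrt\ell\,p_\tau g(\zeta_\tau).$$
The last inequality is clear if $\tau=\lceil T\ell\rceil$, since then $p_\tau\ge1$. Otherwise $e^{-|z_\tau|}<\ell/\tau$, and it follows from $p_\tau\ge(\ell/\tau)^{3/4}$. Also $i^{-3/2}\le\sqrt\ell\,p_i/i$ for every $i\ge1$.

Summing (4.2) and applying Lemma 4.2, we get
$$E\big[v_\tau-2n^{-1/2}f_0(v_\tau)\big]\ge\Phi(\zeta_N)+\frac{\mu S}4-C_1\mu\sqrt\ell\Big(\sqrt{\frac Kn}+\frac S{\sqrt K}\Big),$$
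where $C_1$ does not depend on $R$. Take $R\ge16C_1^2$. The terms containing $S$ then have a nonnegative sum. Finally, $\Phi(\zeta_N)=\pi(N)-O(1/n)$. ∎

### 4.2 The two deficiencies

We return to the notation of Section 3.1, with $N=n-k$. Let $Q^0\in\mathcal P_n(\mu)$ be the translate of $P^0$ by $\mu$ in every coordinate. Its density with respect to $P^0$ factors as $L'L''$, where $L'$ involves the first $N$ observations and $L''$ the last $k$. For $k=o(n)$, both factors are lognormal and bounded in every $L^p(P^0)$, $p<\infty$.

**Lemma 4.4.** If $k=o(n)$, $\rho_1(X)\le\alpha$ and $\bar\rho_2(X)\ge\pi(N)$, then $\Gamma\le Ck/n$.

**Proof.** Apply the classical Neyman-Pearson lemma to $P\in\mathcal G$ and its translate by $\mu$. This gives
$$\pi(N)\le\Phi\big(\Phi^{-1}(E_PX)+\mu\sqrt{N+k/a^2}\big).$$
Hence $\Phi^{-1}(E_PX)\ge\Phi^{-1}(\alpha)-Ck/n$. ∎

We can now answer Problem 2.1.

**Theorem 4.5.** Let $0<\underline\sigma<\overline\sigma$, $\alpha\in(0,1)$ and $\theta>0$. Then
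$$\lim_{n\to\infty}\frac{d_n^\circ}{(\log n)^2}=2\Big(\frac{\overline\sigma}{\underline\sigma}\Big)^2,$$
whereas
$$\frac14\le\liminf_{n\to\infty}\frac{d_n}{\log n}\le\limsup_{n\to\infty}\frac{d_n}{\log n}<\infty .$$

**Proof.** *Upper bound for $d_n$.* Use (4.1), Proposition 4.3 with $N=n$, and (2.1).

*Upper bound for $d_n^\circ$.* Let $\lambda>2/a^2$ and $k=\lceil\lambda\ell^2\rceil$. Choose $c<a/\sqrt8$ with $c\sqrt\lambda>\frac12$. Then $\varepsilon=e^{-c\sqrt k}\le n^{-1/2-\eta}$ for some $\eta>0$.

Compute $v=v_\tau$ from the first $N$ observations, and put
$$r=n^{-1/2}f_0(v)+1/n,\qquad u=(v-r)^+ .$$
Reject if the last $k$ observations fall in the set $A_u$ of Proposition 3.4. This test is non-randomized.

If $u>0$, concavity and symmetry give $f_0(u)\le f_0(v)+f_0(r)$. They also give $f_0(r)/r\le nf_0(1/n)=O(\sqrt n\,\ell)$. So $\varepsilon f_0(u)\le r$ for large $n$.

The conditional rejection probability is therefore at most $v$ under the null hypothesis, and at least $v-2r$ under the alternative. This remains true when $u=0$. By (4.1) and Proposition 4.3, the size is at most $\alpha$ and the power is at least $\pi(N)-C\ell/n$. Hence $d_n^\circ\le\lambda\ell^2+O(\ell)$.

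*Lower bound for $d_n^\circ$.* Let $0<\lambda<2/a^2$ and $k=\lfloor\lambda\ell^2\rfloor$. Let $X$ be non-randomized, with $\rho_1(X)\le\alpha$ and $\bar\rho_2(X)\ge\pi(N)$. Choose $c>a/\sqrt8$ with $c\sqrt\lambda<\frac12$. By Lemma 4.4 and Proposition 3.3, for some $\eta>0$,
$$E^0|X-V_N|=2E^0[V_N(1-V_N)]\le2E^0m(V_N)\le n^{-1/2-\eta}.$$
Since $E^0[L'(X-V_N)]=0$, Hölder's inequality with a sufficiently large $p$ gives
$$E_{Q^0}[X-V_N]=E^0[L'(L''-1)(X-V_N)]\le C_p\,\mu\sqrt k\;n^{-(1/2+\eta)(1-1/p)}=o(1/n).$$
Now $V_N$ is a test of level $\alpha$ based on $N$ standard normal observations, so $E_{Q^0}V_N\le\pi(N)$. Thus $\beta_n^\circ\le\pi(N)+o(1/n)$, and $d_n^\circ\ge k-o(1)$.

*Lower bound for $d_n$.* Let $k=\lfloor\ell/2\rfloor$ and $w^2=\lambda\ell$, where $0<\lambda<b^2$. Let $X$ be any test with $\rho_1(X)\le\alpha$ and $\bar\rho_2(X)\ge\pi(N)$.

We have $|\gamma_a(y-\mu)-\gamma_a(y)|\le C\mu\gamma_b(y)$. So Lemma 3.2 gives, for $j>N$,
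$$E_{Q^0}[V_j-V_{j-1}]\le\frac\mu wE_{Q^0}m(V_{j-1})+\frac{C\mu}{\gamma_b(w+1)}E_{Q^0}e_j .$$
By Lemmas 3.1 and 4.4 and Hölder's inequality, $E_{Q^0}e_j\le n^{-1+o(1)}$. Since $\lambda<b^2$, the last terms add up to $o(1/n)$.

On the event $\{\max_{j>N}|Y_j|\le\ell\}$ we have $L''\le1+o(1)$, and the complement has $Q^0$-probability at most $n^{-2}$. Jensen's inequality under $P^0$ then gives
$$E_{Q^0}m(V_{j-1})\le(1+o(1))E_{Q^0}m(V_N)+n^{-2}.$$
Summing over $j$, we obtain, for some $\varepsilon\sim\mu k/w$,
$$E_{Q^0}X\le E_{Q^0}[V_N+\varepsilon m(V_N)]+o(1/n).$$

Choose $t>0$ with $P^0(L'>t)=\alpha$, so that $\pi(N)=t\alpha+E^0(L'-t)^+$. For $v\in[0,1]$,
$$(L'-t)v+\varepsilon L'm(v)\le(L'-t)^++\tfrac12\big(\varepsilon L'-|L'-t|\big)^+,$$
as one checks at $v=0,\frac12,1$. Under $Q^0$, the variable $\log(L'/t)$ is normal, and its density near $0$ is asymptotic to $\varphi_*/\theta$. Since $E^0V_N\le\alpha$, it follows that
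$$E_{Q^0}X\le\pi(N)+\tfrac12E_{Q^0}\big(\varepsilon-|1-t/L'|\big)^++o(1/n)=\pi(N)+(1+o(1))\frac{\theta\varphi_*}{2n}\,\frac{k^2}{w^2}.$$
By (2.1),
$$d_n\ge k-(1+o(1))\frac{k^2}{w^2}=\Big(\frac12-\frac1{4\lambda}-o(1)\Big)\ell .$$
Let $b$ and $\lambda$ tend to $1$. ∎

**Remark 4.6.** The lower bound for $d_n^\circ$ uses only that $X\in\{0,1\}$ Lebesgue almost everywhere. So for large $n$, any optimal test must randomize on a set of positive Lebesgue measure. The tests used for the upper bounds do not depend on $\theta$. We have not identified the constant in the order $\log n$ of $d_n$.

The last example shows that the order $(\log n)^2$ comes from the movement of the volatility between observation times.

**Example 4.7.** Suppose that $\sigma$ is chosen from the past and held constant between observations, as in the normal case of [13, 17]. Take $k=\lceil\log_2n\rceil$ and
$$Z=1-\sum_{j=1}^k2^{-j}I_{\{Y_{N+j}>0\}} .$$
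Given the first $N$ observations, $Z$ is uniform on $\{2^{-k},2\cdot2^{-k},\dots,1\}$ under the null hypothesis. It is stochastically smaller under the alternative. The non-randomized test $I_{\{Z\le v_\tau\}}$ therefore has size at most $\alpha$ and, by Proposition 4.3, power at least $\pi(N)-C\ell/n$. In this smaller model its deficiency is $O(\log n)$.
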